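# Mixing Time or Drift: The Limits of Adaptation in Optimization with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from a fixed Markov chain, convex optimization is possible at a near-optimal rate without knowing the mixing time $\tau$. We determine how much of this adaptivity survives when the chain and the best decision change over time. Against a comparator that drifts by $P$, the minimax regret over $T$ rounds is of order $\min\{T,\sqrt{\tau PT}\}$. We show that, up to logarithmic factors, one algorithm can have dimension-free regret $A(\tau)+B(P)$ for all $\tau$ and $P$ if and only if $A(\tau)+B(P)\ge\min\{T,\sqrt{\tau PT}\}$ for all $\tau$ and $P$. Moreover, every algorithm is dominated by a guarantee of this additive form. Consequently, either parameter may be unknown at a logarithmic cost, while knowing neither costs a factor $\tilde\Theta(T^{1/4})$. We also obtain **(i)** the corresponding characterization for strongly convex losses, where the rate is $\tau P$, and **(ii)** a temporal difference (TD) method that tracks a changing value function without knowing $\tau$. Our algorithm turns the oscillation of its own iterates into negative regret, which it then spends on retuning itself.

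## 1 Introduction

Many learning systems run on a single stream of data. In round $t$, the learner chooses $w_t$ in a convex set $\mathcal K$ and then receives a sample $z_t$, which defines a loss $f(\cdot;z_t)$. Its goal is to keep the regret

$$
\mathrm{Reg}(u)=\sum_{t=1}^T\big(F_t(w_t)-F_t(u_t)\big),\qquad F_t(w):=\mathbb E[f(w;z_t)],\tag{1}
$$

small against a comparator sequence $u=(u_1,\dots,u_T)$. Here $F_t(w_t)$ is the risk of $w_t$ on a fresh draw from the distribution of $z_t$. For i.i.d. data and a constant comparator, this is ordinary stochastic optimization.

Streams in economics, control and reinforcement learning depart from the i.i.d. model in two ways. Samples remain correlated for some *mixing time* $\tau$. The environment also changes, so a good comparator must travel some distance $P$, its *drift*. The two effects pull the learning rate in opposite directions: stochastic gradient descent (SGD) with learning rate $\eta$ has regret $O(\eta\tau T+P/\eta)$. Tuning gives $\sqrt{\tau PT}$, but requires both parameters.

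Each parameter can be handled when the other is absent. For a fixed chain, the MAG algorithm of Dorfman and Levy (2022) has excess risk $\tilde O(\sqrt{\tau/T})$ without knowing $\tau$. For $\tau=1$, the Ader algorithm of Zhang et al. (2018) has regret $O(\sqrt{PT})$ without knowing $P$. The analysis of MAG, however, needs gradient averages at all time scales to have a common limit, which fails in a changing environment. Running several learning rates and selecting by observed loss does not help either, since a learner that follows correlated noise can have low observed loss and high risk.

This work characterizes the attainable guarantees. Call nonnegative functions $(A,B)$ a **Young pair** if

$$
A(\tau)+B(P)\ \ge\ \min\{T,\sqrt{\tau PT}\}\qquad\text{for all }\tau,P\in\{1,\dots,T\}.\tag{2}
$$

The name comes from the Fenchel–Young inequality in the variables $\sqrt\tau$ and $\sqrt P$.

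- **Every Young pair is attainable** (Theorem 3.5). A deterministic algorithm using one subgradient per sample has regret $\tilde O(A(\tau)+B(P))$ on all time-inhomogeneous chains, simultaneously for all $\tau$ and $P$.
- **Nothing better is attainable** (Theorem 4.1). In high dimension, the regret of any algorithm on stationary chains and its regret on deterministic sequences form a Young pair, up to a constant.

In particular, a bound on the drift suffices to obtain $\tilde O(\sqrt{\tau PT})$ for every mixing time, with no stationarity at all. On the other hand, any method whose cumulative excess risk matches the rate of MAG for every $\tau$ must suffer *linear* regret against some comparator with polylogarithmic drift. Corollary 4.2 gives the price of adapting to an arbitrary set of pairs $(\tau,P)$.

| Method | Input | Scope | Regret |
|---|---|---|---|
| Tuned SGD | $\tau,P$ | any chain | $O(\sqrt{\tau PT})$ |
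| MAG | none | fixed chain, $P=1$ | $\tilde O(\sqrt{\tau T})$ |
| Ader | none | $\tau=1$ | $O(\sqrt{PT})$ |
| This work | $P$ | any chain | $\tilde O(\sqrt{\tau PT})$ |
| This work | a Young pair | any chain, any drift | $\tilde O(A(\tau)+B(P))$ |

*Table 1: Guarantees and the prior information on $(\tau,P)$ that they require. The entry for MAG is $T$ times its excess risk.*

The same characterization holds for strongly convex losses, with $\tau P$ in place of $\sqrt{\tau PT}$ (Section 5). Section 6 applies the method to TD learning.

The algorithm has two components. The first ties the iterate to its own moving averages, so that oscillation at any time scale produces a negative term in the regret. The second runs several such learners in stages and changes stage only after accumulating enough negative regret to pay for the next one. We call the method *Staged Elastic Descent* (SED).

### 1.1 Related Work

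Duchi et al. (2012) established the rate $\sqrt{\tau/T}$ for known $\tau$, and Agarwal and Duchi (2013) showed that stable online learners generalize on dependent data. Dorfman and Levy (2022) removed the need to know $\tau$. Later work covers acceleration, variational inequalities and weaker noise assumptions (Beznosikov et al., 2023; Biyikoglu and Srikant, 2026; Fort et al., 2026). These papers concern a fixed objective. Hanneke and Yang (2019) study drift together with mixing, using a window and a subsampling gap chosen from the two rates.

Regret against moving comparators was studied by Zinkevich (2003), Hazan and Seshadhri (2009) and Zhang et al. (2018). Extensions to movement costs include Daniely and Mansour (2019), Qiu et al. (2026) and Jacobsen et al. (2026). In those models the learner is told the price of movement. Here the corresponding price is $\tau$, and it is never revealed.

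The difficulty of separating trend from serial correlation is well known in statistics (Opsomer et al., 2001; Diebold and Inoue, 2001), and our lower bounds quantify it. Our formulation follows the regret frontiers of Koolen (2013) and the price of adaptivity of Carmon and Hinder (2024). We know of no earlier characterization for mixing and drift.

Several ingredients have precedents. Coupling an iterate to slower copies appears in elastic averaging SGD (Zhang et al., 2015) and, with many time scales, in Benna and Fusi (2016). Spending earlier gains in phases appears in Even-Dar et al. (2008). Lemma 3.1 uses the Poisson equation method (Benveniste et al., 1990).

## 2 Background

### 2.1 Markov Chains and Mixing Time

Let $z_1,\dots,z_T$ be a Markov chain on a finite set $\Omega$. Its initial distribution is arbitrary, and its transition matrix may change in every round, but neither depends on the learner. Let $Q_{s,t}$ be the transition matrix from time $s$ to time $t$. For $\tau\in[T]:=\{1,\dots,T\}$, call the chain **$\tau$-mixing** if

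$$
D_{\rm TV}\big(Q_{s,s+\tau}(z,\cdot),Q_{s,s+\tau}(z',\cdot)\big)\le\tfrac12\qquad\text{for all }s\le T-\tau\text{ and }z,z'\in\Omega .
$$

A homogeneous chain with the usual mixing time at most $\tau$ is $\tau$-mixing. Independent sequences, including deterministic ones, are $1$-mixing. By submultiplicativity of the Dobrushin coefficient, any distributions $\mu,\mu'$ satisfy

$$
D_{\rm TV}(\mu Q_{s,s+n},\mu'Q_{s,s+n})\le2^{-\lfloor n/\tau\rfloor},\qquad\text{and}\qquad\sum_{n\ge0}2^{-\lfloor n/\tau\rfloor}=2\tau.\tag{3}
$$

### 2.2 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal K}$ for projection, and $\mathbb E_t$ for expectation given $z_1,\dots,z_t$. A sequence is *predictable* if its $t$-th term is a function of $z_1,\dots,z_{t-1}$. We set $L=\lceil\log_2T\rceil+4$, and $\tilde O,\tilde\Theta$ hide powers of $L$.

**Assumption 2.1.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

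**Assumption 2.2.** Each $f(\cdot;z)$ is convex and has a subgradient $\nabla f(w;z)$ of norm at most $G$ at each $w\in\mathcal K$.

The learner knows $G,D,T$ and a point $w_0\in\mathcal K$, and observes $g_t=\nabla f(w_t;z_t)$. These requirements are stronger than those of MAG, which needs only the expected loss to be convex and does not use $G$. **We rescale so that $G=D=1$.** In the original units, regret is multiplied by $GD$.

Comparators are deterministic sequences in $\mathcal K$. The **drift** of $u$ is $1+\sum_{t<T}\|u_{t+1}-u_t\|$. We write

$$
\rho(\tau,P)=\sqrt{\tau PT},\qquad\bar\rho=\min\{T,\rho\},
$$

so (2) reads $A(\tau)+B(P)\ge\bar\rho(\tau,P)$.

## 3 SED: Combining Elastic Descent with Stages

We first reduce the effect of dependence to a deterministic property of the iterates. We then construct the two components of the algorithm.

**The Cost of Dependence:** For paths $x,a\in\mathcal K^n$, define

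$$
C_\tau(x,a)=2\sum_{t=1}^n\|x_t-a_t\|+6\tau\sum_{t=1}^{n-1}\|a_{t+1}-a_t\| .
$$

This function is convex in $(x,a)$. It is small when $x$ stays near a slowly moving path $a$, which we call a *shadow*. The shadow is selected in the analysis, so it may depend on $\tau$.

**Lemma 3.1.** *Let the chain be $\tau$-mixing. Let $\psi_t:\mathcal K\times\Omega\to[-1,1]$ be deterministic and $1$-Lipschitz in the first argument, and put $\Psi_t(x)=\mathbb E[\psi_t(x;z_t)]$. For any predictable paths $w,a$ in $\mathcal K$,*

$$
\sum_{t=1}^T\Psi_t(w_t)\le\sum_{t=1}^T\psi_t(w_t;z_t)+C_\tau(w,a)+M,
$$

*where $\mathbb EM=0$ and $\mathbb P\big(M>20\sqrt{\tau T\ln(1/\delta)}\big)\le\delta$ for every $\delta\in(0,1)$.*

The proof is in Appendix A.

**Elastic Descent:** The algorithm passes the surrogate loss $\ell_t(x)=g_t^\top(x-w_t)$ to several base learners. Each learner keeps a number that both bounds its cost of dependence and is subtracted from its regret.

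**Definition 3.2.** Let $c\ge1$, $p\in[T]$ and $r\ge\rho(1,p)$. A **$c$-metered learner** $\mathcal B(p,r)$ is a deterministic online algorithm that plays $x_t\in\mathcal K$ and maintains a nondecreasing *meter* $q$. The meter starts at zero and grows by at most $c$ per round. For every surrogate sequence, the following hold after any $n\le T$ rounds.

**(a)** Every $u$ with drift at most $p$ satisfies $\sum_{t\le n}(\ell_t(x_t)-\ell_t(u_t))\le r(c-q)$.

**(b)** For every $\tau\in[T]$, we have $C_\tau(x,a)\le\rho(\tau,p)(c+q/2)$ for a shadow $a$ whose $t$-th term depends only on $\tau$ and $\ell_1,\dots,\ell_{t-1}$.

Our learner keeps an iterate $x_t$ and moving averages $a_t^1,\dots,a_t^L$, all initialized at $w_0$. With $\eta=p/r$, it updates

$$
\begin{aligned}
v_t&=\frac1L\sum_{k=1}^L2^{-k}(x_t-a_t^k),\\
x_{t+1}&=\Pi_{\mathcal K}(x_t-v_t-\eta g_t),\\
a_{t+1}^k&=a_t^k+2^{-k}(x_t-a_t^k).
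\end{aligned}\tag{4}
$$

Its meter after $n$ rounds is

$$
q=\frac1{2p}\sum_{t\le n}e_t,\qquad e_t=\frac1L\sum_{k=1}^L2^{-k}\|x_t-a_t^k\|^2 .
$$

**Lemma 3.3.** *Elastic descent (4) is $c$-metered with $c=128L$.*

*Proof.* All the averages lie in $\mathcal K$, so $e_t\le1$. Define

$$
\Phi_t(y)=\|x_t-y\|^2+\frac1L\sum_k\|a_t^k-y\|^2 .
$$

On $\mathcal K$, this function takes values in $[0,2]$ and is $4$-Lipschitz. Expand the squares in $\Phi_{t+1}(y)$, using that projection is nonexpansive. The terms linear in the coupling sum to

$$
-2v_t^\top(x_t-y)+\frac2L\sum_k2^{-k}(x_t-a_t^k)^\top(a_t^k-y)=-2e_t .
$$

Cauchy–Schwarz gives $\|v_t\|^2\le e_t/L\le e_t/4$. The quadratic terms therefore satisfy

$$
\|v_t+\eta g_t\|^2+\frac1L\sum_k4^{-k}\|x_t-a_t^k\|^2\le\frac{e_t}2+2\eta^2+\frac{e_t}2 .
$$

Hence

$$
2\eta\,g_t^\top(x_t-y)\le\Phi_t(y)-\Phi_{t+1}(y)-e_t+2\eta^2 .
$$

Take $y=u_t$ and sum over $t\le n$. The potential terms contribute at most $2+4(p-1)\le4p$. Since $r^2\ge pT$, we obtain

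$$
\sum_{t\le n}g_t^\top(x_t-u_t)\le\frac{2p}\eta+\eta T-\frac{pq}\eta\le r(3-q),
$$

which proves (a).

For (b), choose $k\in[L]$ with $\tau<2^k\le2\tau$ and use $a^k$ as the shadow. The definition of $q$ gives $\sum_t\|x_t-a_t^k\|^2\le4\tau Lpq$. By (4), Cauchy–Schwarz and the AM–GM inequality,

$$
C_\tau(x,a^k)\le8\sum_{t\le n}\|x_t-a_t^k\|\le16\sqrt{Lq}\,\rho(\tau,p)\le(128L+q/2)\,\rho(\tau,p).\qquad\square
$$

**Stages:** Define regret budgets $r_j=2^j\rho(1,1)$, and let $J$ be the largest index with $r_J\le T$. Then $J+1\le L$ and $r_J>T/2$. A **schedule** consists of pairs $(\tau_j,P_j)\in[T]^2$ for $j=0,\dots,J$, nondecreasing in both coordinates, with $\rho(\tau_j,P_j)\le r_j$.

The algorithm weights each learner inversely to its budget. It abandons the smallest budget when some meter becomes large or some learner takes a large lead.

> **Algorithm 1: SED**
>
> **Input:** a schedule and $c$-metered learners. Set $\Gamma=12cL$.
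>
> For stages $i=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Start a fresh copy of $\mathcal B(P_j,r_j)$ for each $j=i,\dots,J$. Denote its play by $x_t^j$ and its meter by $q^j$. Set its lead $\Delta^j$ to zero.
> 2. Set $\kappa=(\sum_{j=i}^J1/r_j)^{-1}$ and $\beta_j=\kappa/r_j$.
> 3. In each round, play $w_t=\sum_j\beta_jx_t^j$ and observe $g_t$. Give $\ell_t$ to every learner, and add $\ell_t(w_t)-\ell_t(x_t^j)$ to $\Delta^j$.
> 4. End the stage after the first round in which some $j$ has $q^j\ge\Gamma$ or $\Delta^j\ge\Gamma r_j$.

**Lemma 3.4.** *The test in step 4 never fires in stage $J$. Moreover, suppose that $\tau\le\tau_m$ and that $u$ has drift at most $P_m$, for some $m\le J$. Then there is a predictable shadow $a$ such that, on every sample path,*

$$
\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u_t)\big)+C_\tau(w,a)\le84\,cL^2r_m .
$$

*Proof.* Fix a stage $i$, and note that $r_i/2\le\kappa\le r_i$. Let $X$ and $X^j$ be the surrogate regrets of $w$ and $x^j$ against $u$ during this stage. Let $C^j$ be the cost in Definition 3.2(b) for learner $j$. Put

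$$
Z_i=X+\sum_j\beta_jC^j .
$$

We have $X=X^j+\Delta^j$ for every $j$. Convexity of the surrogates gives $Z_i\le\sum_j\beta_j(X^j+C^j)$. Since the schedule is monotone, Definition 3.2 yields

$$
X^j\le r_j(c-q^j)\quad(j\ge m),\qquad C^j\le r_{\max\{j,m\}}(c+q^j/2)\quad(\text{all }j).\tag{5}
$$

*Stages $i\ge m$.* Every active learner has $j\ge m$, so $X^j+C^j\le r_j(2c-q^j/2)$. As $\beta_jr_j=\kappa$,

$$
Z_i\le\kappa\Big(2cL-\frac12\sum_jq^j\Big)\le2cL\,r_i.\tag{6}
$$

We claim that if the test fires, then

$$
Z_i\le\kappa(2cL-\Gamma/2)\le-2cL\,r_i.\tag{7}
$$

If some $q^j\ge\Gamma$, this follows from (6). Otherwise, some $j$ has $\Delta^j\ge\Gamma r_j$ and $q^j<\Gamma$. Using $X\le Z_i$, we get

$$
X^j+C^j\le Z_i-\Gamma r_j+r_j(c+\Gamma/2).
$$

Every other learner $l$ satisfies $X^l+C^l\le2cr_l$. Therefore

$$
(1-\beta_j)Z_i\le\kappa(2cL-\Gamma/2)<0 .
$$

Thus $Z_i$ is negative and $Z_i\le(1-\beta_j)Z_i$, which proves (7).

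Apply (7) with $m=0$, $\tau=1$ and a constant comparator. If the test fired in stage $J$, we would have $X\le-2cLr_J<-2T$. This is impossible because $\ell_t(w_t)=0$ and $|\ell_t|\le2$. The first assertion follows.

Return to the given $m$, and suppose the final stage has index $n\ge m$. By (6), (7) and the doubling of the budgets,

$$
\sum_{i=m}^nZ_i\le2cL\Big(r_n-\sum_{i=m}^{n-1}r_i\Big)=2cL\,r_m.\tag{8}
$$

*Stages $i<m$.* Learner $m$ is active, and the test did not fire before the last round of the stage. Hence $\Delta^m\le\Gamma r_m+2$, and $q^j\le2\Gamma$ for every $j$. By (5),

$$
X=X^m+\Delta^m\le2\Gamma r_m,\qquad\sum_j\beta_jC^j\le2\Gamma\sum_j\beta_j(r_m+r_j)\le2\Gamma(r_m+Lr_i).
$$

Summing over these stages gives

$$
\sum_{i<m}Z_i\le6\Gamma L\,r_m.\tag{9}
$$

*Joining the stages.* Within each stage, let $a$ be the $\beta$-weighted average of the learners' shadows. This path is predictable, since the stage containing round $t$ is determined before that round. By convexity, its cost within a stage is at most $\sum_j\beta_jC^j$. The jumps between stages add at most $6\tau J\le6Lr_m$, because $\tau\le\rho(\tau,1)\le r_m$. Adding (8) and (9) gives a total of at most $7\Gamma Lr_m=84cL^2r_m$. $\square$

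We can now prove the main result.

**Theorem 3.5.** *For every Young pair $(A,B)$, there is a schedule for which SED has the following guarantee. For all $\tau,P\in[T]$, every $\tau$-mixing chain and every comparator with drift at most $P$,*

$$
\mathbb E[\mathrm{Reg}(u)]\le O(L^3)\big(A(\tau)+B(P)\big).
$$

*With probability at least $1-\delta$, the regret itself is at most the same quantity plus $20\sqrt{\tau T\ln(1/\delta)}$. Each round uses one subgradient, $O(L)$ projections and $O(dL^2)$ other operations.*

*Proof.* Define the nested sets

$$
S_j=\{(\tau,P)\in[T]^2:A(\tau)+B(P)<r_j/2\}.
$$

Let $\tau_j$ and $P_j$ be the largest first and second coordinates occurring in $S_j$, and set both to $1$ if $S_j$ is empty. When $S_j$ is nonempty, nonnegativity gives $A(\tau_j)<r_j/2$ and $B(P_j)<r_j/2$. By (2), $\bar\rho(\tau_j,P_j)<r_j\le T$, so $\rho(\tau_j,P_j)<r_j$. These pairs therefore form a schedule.

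Fix $(\tau,P)$. If it lies outside $S_J$, then $A(\tau)+B(P)>T/4$, and the trivial bound $\mathrm{Reg}(u)\le T$ suffices. Otherwise, let $m$ be the first index with $(\tau,P)\in S_m$. The set $S_0$ is empty by (2), so $m\ge1$ and $r_m\le4(A(\tau)+B(P))$.

Put $\psi_t(w;z)=f(w;z)-f(u_t;z)$. Convexity gives

$$
\psi_t(w_t;z_t)\le\ell_t(w_t)-\ell_t(u_t).\tag{10}
$$

Lemmas 3.1 and 3.4 now imply $\mathrm{Reg}(u)\le84cL^2r_m+M$, with $c=128L$ by Lemma 3.3. The running time follows from (4). $\square$

Given a bound $P_*$ on the drift, take

$$
A(\tau)=\sqrt{\tau P_*T},\qquad B(P)=T\cdot\mathbf 1\{P>P_*\}.\tag{11}
$$

SED then has regret $\tilde O(\sqrt{\tau P_*T})$ for every mixing time. Exchanging the roles of the parameters gives adaptation to drift when $\tau$ is known. Intermediate choices include $A(\tau)=\sqrt T\,\tau^{b/2}$ and $B(P)=\sqrt T\,P^{b'/2}$ for conjugate exponents $b,b'$. The case $b=b'=2$ is the guarantee of SGD with $\eta=1/\sqrt T$.

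## 4 A Matching Lower Bound

In this section, $\mathcal K$ is the ball of radius $1/2$ about the origin in $\mathbb R^d$, with $d\ge4T$. An algorithm $\mathcal A$ may be randomized, may know $f$, and may observe and store all past states. It is not told the law of the chain. We consider three worst-case expected regrets:

- $R_{\mathcal A}(\tau,P)$ is taken over all $\tau$-mixing chains and comparators with drift at most $P$.
- $A_{\mathcal A}(\tau)$ is taken over stationary, homogeneous $\tau$-mixing chains and constant comparators.
- $B_{\mathcal A}(P)$ is taken over deterministic sequences and comparators with drift at most $P$.

The last two are nonnegative, and neither exceeds $R_{\mathcal A}(\tau,P)$.

**Theorem 4.1.** *For every algorithm $\mathcal A$ and all $\tau,P\in[T]$,*

$$
A_{\mathcal A}(\tau)+B_{\mathcal A}(P)\ge\tfrac1{17}\min\{T,\sqrt{\tau PT}\}.
$$

*Proof.* Let $\Omega$ consist of the $2d$ signed coordinate vectors. Draw $z_1$ uniformly. At each later step, redraw the state uniformly with probability $1/\tau$, and otherwise keep it. This chain is stationary and $\tau$-mixing, since $(1-1/\tau)^\tau\le1/2$. Use the convex, $1$-Lipschitz loss

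$$
f(w;z)=\tfrac13\|w\|_\infty-\tfrac23z^\top w .
$$

Its expectation is $F(w)=\frac13\|w\|_\infty$. Thus $F(0)=0$, and

$$
F(w)+f(w;z)\ge0\qquad\text{for all }w,z.\tag{12}
$$

We now fit a comparator to the sample path. Divide $[T]$ into $P$ intervals of length at most $\lceil T/P\rceil$, and fix one of them. The redraws cut it into $N$ runs, where $\mathbb EN\le1+T/(\tau P)$. Given the redraw times, the states of these runs are independent and uniform.

On this interval, let $u_t$ equal the following vector $y$. Each coordinate visited in the interval has magnitude $1/(2\sqrt N)$ and the sign seen at its first visit there. All other coordinates are zero. Then $y\in\mathcal K$, and the whole sequence $u$ has drift at most $P$.

Condition on the redraw times. The run containing round $t$ uses a new coordinate with probability at least $1-T/d\ge3/4$, in which case $z_t^\top y=1/(2\sqrt N)$. Otherwise its sign is independent of the first sign, and $z_t^\top y$ has mean zero. The conditional mean of $f(y;z_t)$ is therefore at most

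$$
\frac1{2\sqrt N}\Big(\frac13-\frac12\Big)=-\frac1{12\sqrt N}.
$$

By Jensen's inequality,

$$
-\mathbb E\sum_tf(u_t;z_t)\ge\frac T{12}\Big(1+\frac T{\tau P}\Big)^{-1/2}\ge\frac{\bar\rho(\tau,P)}{17}.
$$

Together with (12), this gives

$$
\mathbb E\sum_t\big(F(w_t)-F(0)\big)+\mathbb E\sum_t\big(f(w_t;z_t)-f(u_t;z_t)\big)\ge\frac{\bar\rho(\tau,P)}{17}.
$$

The first term is at most $A_{\mathcal A}(\tau)$. Given the sample path and redraw times, the second is the regret on a deterministic sequence against a deterministic comparator. It is therefore at most $B_{\mathcal A}(P)$. $\square$

For example, suppose $A_{\mathcal A}(\tau)\le\alpha\sqrt{\tau T}$ for all $\tau$, where $1\le\alpha\le\sqrt T/34$. Taking $\tau=\lfloor T/(34\alpha)^2\rfloor$ and $P=\lceil T/\tau\rceil=O(\alpha^2)$ gives $B_{\mathcal A}(P)\ge T/34$. Symmetrically, an algorithm with regret $\alpha\sqrt{PT}$ for every $P$ has linear regret on a stationary chain with mixing time $O(\alpha^2)$.

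**Corollary 4.2.** *(i) For every algorithm $\mathcal A$, some schedule gives $R_{\rm SED}(\tau,P)\le\tilde O(R_{\mathcal A}(\tau,P))$ simultaneously for all $\tau,P$.*

*(ii) For every nonempty $S\subseteq[T]^2$, the price of adapting to $S$ is*

$$
\inf_{\mathcal A}\max_{(\tau,P)\in S}\frac{R_{\mathcal A}(\tau,P)}{\bar\rho(\tau,P)}=\tilde\Theta(\pi_S),\qquad
\pi_S:=\max_{(\tau,P),(\tau',P')\in S}\frac{\bar\rho(\tau,P')}{\bar\rho(\tau,P)+\bar\rho(\tau',P')}.
$$

*Proof.* For (i), apply Theorem 3.5 to the Young pair $(17A_{\mathcal A},17B_{\mathcal A})$.

For the lower bound in (ii), Theorem 4.1 gives $R_{\mathcal A}(\tau,P)+R_{\mathcal A}(\tau',P')\ge\bar\rho(\tau,P')/17$. For the upper bound, set

$$
A(\tau)=\pi_S\min_{P:(\tau,P)\in S}\bar\rho(\tau,P),\qquad B(P)=\pi_S\min_{\tau:(\tau,P)\in S}\bar\rho(\tau,P),
$$

giving $A(\tau)$ or $B(P)$ the value $T$ when its minimum is over an empty set. This is a Young pair, and $A(\tau)+B(P)\le2\pi_S\bar\rho(\tau,P)$ on $S$. $\square$

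If the pairs in $S$ can be ordered so that both coordinates are nondecreasing, then $\pi_S\le1$, and adaptation costs only logarithms.

For a rectangle $S=[\tau_*]\times[P_*]$, the value $\pi_S$ is the maximum of $\min\{\sqrt T,\sqrt{\tau P}\}/(\sqrt\tau+\sqrt P)$ over $S$. This ratio is at most $\min\{\sqrt\tau,\sqrt P,T^{1/4}\}$. Taking $\tau=P=\min\{\tau_*,P_*,\lfloor\sqrt T\rfloor\}$ shows that

$$
\pi_S=\Theta\big(\min\{\sqrt{\tau_*},\sqrt{P_*},T^{1/4}\}\big).
$$

With no information about either parameter, the price is $\tilde\Theta(T^{1/4})$.

## 5 Extension to Strongly Convex Problems

Suppose now that each $f(\cdot;z)$ is also $\lambda$-strongly convex. The diameter of $\mathcal K$ is then at most $2G/\lambda$. Rescaling with $D=2G/\lambda$ gives $G=D=1$ and $\lambda=2$, so regret is measured in units of $2G^2/\lambda$.

In this section, the drift of a comparator is its **number of constant pieces**. The rate and surrogates are

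$$
\rho(\tau,P)=\tau P,\qquad\ell_t(x)=g_t^\top(x-w_t)+\|x-w_t\|^2 .
$$

Accordingly, a Young pair satisfies $A(\tau)+B(P)\ge\min\{T,\tau P\}$.

**Lemma 5.1.** *In this setting there are polynomial-time $c$-metered learners with $c=924L$.*

The construction is in Appendix B.

**Theorem 5.2.** *For every Young pair, Algorithm 1 with these learners and a suitable schedule satisfies*

$$
\mathbb E[\mathrm{Reg}(u)]\le O(L^3)\big(A(\tau)+B(P)\big)
$$

*for every $\tau$-mixing chain and every comparator with at most $P$ pieces. Conversely, on $\mathcal K=[-\frac14,\frac14]$, every algorithm satisfies*

$$
A_{\mathcal A}(\tau)+B_{\mathcal A}(P)\ge\tfrac1{64}\min\{T,\tau P\}.
$$

*The lower bound holds for the square loss, even if $B_{\mathcal A}(P)$ ranges only over noiseless signals with at most $P$ constant pieces.*

*Proof.* Besides Definition 3.2, the proof of Lemma 3.4 used only the following facts.

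- The surrogates are convex, vanish at $w_t$, and are bounded by $2$ in absolute value.
- Constant comparators have drift $1$, and restriction to an interval does not increase drift.
- The rate is nondecreasing, with $\tau\le\rho(\tau,1)$ and $\rho(1,1)\le T$.

All three still hold, and strong convexity gives (10). The proof of Theorem 3.5 therefore yields the upper bound.

For the lower bound, let $\Omega=\{\pm\frac14\}$ and $f(w;z)=(w-z)^2$. Use the stationary chain that redraws its state uniformly with probability $1/\tau$. Then $F(w)-F(0)=w^2$.

Put $n=\min\{T,\tau P\}$. The expected number of sign changes in $z_1,\dots,z_n$ is less than $P/2$. Hence the event $\mathcal E$ that this sequence has at most $P$ pieces has probability at least $1/2$.

Extend each path in $\mathcal E$ to length $T$ by repeating $z_n$, and use the extended path as its own comparator. The extension does not change the first $n$ plays, and every regret term is nonnegative. Since $w^2+(w-z)^2\ge z^2/2=1/32$,

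$$
A_{\mathcal A}(\tau)+B_{\mathcal A}(P)\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\le n}\big(w_t^2+(w_t-z_t)^2\big)\Big]\ge\frac n{64}.\qquad\square
$$

Corollary 4.2 carries over with the same proof. The price of adapting to a rectangle is now $\tilde\Theta(\min\{\tau_*,P_*,\sqrt T\})$. In particular, this determines, up to logarithms, the attainable guarantees for tracking a piecewise constant mean under bounded Markovian noise of unknown mixing time.

## 6 Application to TD Learning in a Changing Environment

Consider a finite Markov reward process with discount factor $\gamma<1$ and rewards bounded by $r_{\max}$ in absolute value. Its transition and reward functions are constant on each of at most $P$ time intervals, whose endpoints are unknown. Assume that the state sequence $(s_t)$ is $\tau$-mixing, and that the transition matrix at time $t$ is ergodic with stationary distribution $\mu_t$.

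Let $V_\theta(s)=\phi(s)^\top\theta$, where $\|\phi(s)\|\le1$. For a transition $z=(s,y,s')$ with reward $y$, the TD direction is

$$
g(\theta;z)=\big(y+\gamma V_\theta(s')-V_\theta(s)\big)\phi(s).
$$

Let $\bar g_t(\theta)$ be its mean under the process in force at time $t$, with $s\sim\mu_t$. Let $\theta_t^*$ satisfy $\bar g_t(\theta_t^*)=0$, and assume $\|\theta_t^*\|\le R$. Lemma 3 of Bhandari et al. (2018) states that, for every $\theta$,

$$
\bar g_t(\theta)^\top(\theta_t^*-\theta)\ge(1-\gamma)\|V_\theta-V_{\theta_t^*}\|^2_{L^2(\mu_t)}.\tag{13}
$$

Run SED on the ball of radius $R$ with the vectors $g_t=-g(\theta_t;z_t)$. Use the constants $D=2R$ and $G=3(r_{\max}+2R)$, and the pair (11) with $P_*=P$.

**Theorem 6.1.** *Without knowing $\tau$ or the change times, this algorithm satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|V_{\theta_t}-V_{\theta_t^*}\|^2_{L^2(\mu_t)}\le\tilde O\Big(\frac{GR}{1-\gamma}\sqrt{\frac{\tau P}T}\Big).
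$$

*Proof.* Put $\psi_t(\theta;z)=g(\theta;z)^\top(\theta_t^*-\theta)$. On the ball, $g(\cdot;z)$ is $2$-Lipschitz and has norm at most $r_{\max}+2R$. Hence $\psi_t$ is $G$-Lipschitz and bounded by $GD$. It also satisfies (10) with equality for $u_t=\theta_t^*$.

These are the only properties of $\psi_t$ used in the proof of Theorem 3.5. The transitions form a $\min\{T,\tau+1\}$-mixing chain, and the rescaled comparator has drift at most $P$. Thus

$$
\mathbb E\sum_t\Psi_t(\theta_t)\le\tilde O(GD\sqrt{\tau PT}).
$$

The function $\Psi_t$ differs from the left side of (13) by at most $2GD\cdot D_{\rm TV}(\mathrm{Law}(s_t),\mu_t)$. Applying (3) on each interval shows that these distances sum to at most $\min\{T,2\tau P\}\le\sqrt{2\tau PT}$. The claim follows from (13). $\square$

For $P=1$, averaging the iterates recovers the TD rate of Dorfman and Levy (2022), up to logarithmic factors.

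## 7 Conclusion

Adaptation to the mixing time does not require a stationary environment, but it competes with adaptation to drift. For convex and strongly convex losses, a Young inequality describes this competition up to logarithmic factors, and one staged method attains every guarantee that the inequality allows.

We have not optimized the factor $\log^3T$. The convex lower bound uses high dimension and allows the losses to change more often than the comparator. Better trade-offs may therefore exist for convex problems in fixed dimension or with few distribution changes.

## References

Agarwal, A. and Duchi, J. C. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inf. Theory*, 2013.

Benna, M. K. and Fusi, S. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

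Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., and Moulines, E. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

Bhandari, J., Russo, D., and Singal, R. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

Biyikoglu, Y. A. and Srikant, R. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433, 2026.

Carmon, Y. and Hinder, O. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

Daniely, A. and Mansour, Y. Competitive ratio vs regret minimization: achieving the best of both worlds. *ALT*, 2019.

Diebold, F. X. and Inoue, A. Long memory and regime switching. *J. Econometrics*, 2001.

Dorfman, R. and Levy, K. Y. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

Duchi, J. C., Agarwal, A., Johansson, M., and Jordan, M. I. Ergodic mirror descent. *SIAM J. Optim.*, 2012.

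Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

Fort, G., Juditsky, A., and Liang, J. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.

Hanneke, S. and Yang, L. Statistical learning under nonstationary mixing processes. *AISTATS*, 2019.

Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

Hazan, E. and Seshadhri, C. Efficient learning algorithms for changing environments. *ICML*, 2009.

Jacobsen, A., Esposito, E., Qiu, H., and Zhang, M. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

Koolen, W. M. The Pareto regret frontier. *NeurIPS*, 2013.

Opsomer, J., Wang, Y., and Yang, Y. Nonparametric regression with correlated errors. *Statistical Science*, 2001.

Qiu, H., Jacobsen, A., Esposito, E., and Zhang, M. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

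Willems, F. M. J. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inf. Theory*, 1996.

Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

Zhang, S., Choromanska, A., and LeCun, Y. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Lemma 3.1

Let $\xi_t(x)=\Psi_t(x)-\psi_t(x;z_t)$. This function is $2$-Lipschitz and bounded by $2$. Define

$$
U_t(x)=\sum_{s=t}^T\mathbb E_{t-1}[\xi_s(x)],
$$

so that $U_1=U_{T+1}=0$.

The means of a function bounded by $b$ under two distributions differ by at most $2b$ times their total variation distance. Apply this to $\psi_s(x;\cdot)$ and to $\psi_s(x;\cdot)-\psi_s(x';\cdot)$. By the Markov property and (3), $U_t$ is bounded by $4\tau$ and is $4\tau$-Lipschitz.

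Let $N=\lceil T/\tau\rceil\le2T/\tau$. Put $t_i=(i-1)\tau+1$ for $i\le N$ and $t_{N+1}=T+1$. Freeze the shadow at the start of each block by setting $b_i=a_{t_i}$. Define

$$
M_i=\sum_{t=t_i}^{t_{i+1}-1}\xi_t(b_i)+U_{t_{i+1}}(b_i)-U_{t_i}(b_i),\qquad M=\sum_{i=1}^NM_i .
$$

The point $b_i$ is determined before block $i$, and $M_i$ is determined by its end. The tower property gives $\mathbb E_{t_i-1}M_i=0$. Also, $|M_i|\le10\tau$. Hence $\mathbb EM=0$, and Azuma's inequality gives, for $y>0$,

$$
\mathbb P(M>y)\le\exp\big(-y^2/(400\tau T)\big).
$$

Write $\Lambda=\sum_{t<T}\|a_{t+1}-a_t\|$. Rearranging the definition of $M$,

$$
\sum_{i=1}^N\sum_{t=t_i}^{t_{i+1}-1}\xi_t(b_i)=M+\sum_{i=2}^N\big(U_{t_i}(b_i)-U_{t_i}(b_{i-1})\big)\le M+4\tau\Lambda .
$$

Within a block, $\|a_t-b_i\|$ is at most the length of the shadow in that block. Replacing $b_i$ by $w_t$ on the left therefore adds at most $2\sum_t\|w_t-a_t\|+2\tau\Lambda$. We conclude that $\sum_t\xi_t(w_t)\le M+C_\tau(w,a)$. $\square$

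## B Proof of Lemma 5.1

We use exponential weights over restart patterns, as in Willems (1996) and Hazan and Seshadhri (2009), and charge each pattern for its movement. The surrogates are $2$-strongly convex, with gradients of norm at most $3$ on $\mathcal K$. Set $h=12r/p\ge1$ and $\epsilon=1/(64h)$.

**The learner.** Each $\omega\in\{0,1\}^T$ defines a path starting at $x_1^\omega=w_0$. If $\omega_t=1$, the path restarts at $w_0$ after round $t$. Otherwise,

$$
x_{t+1}^\omega=\Pi_{\mathcal K}\Big(x_t^\omega-\frac{\nabla\ell_t(x_t^\omega)}{2k}\Big),
$$

where $k$ counts the rounds since the last restart, including round $t$.

Let $\sigma_1$ make the bits of $\omega$ independent with mean $1/(T+1)$. The learner plays $x_t=\mathbb E_{\sigma_t}[x_t^\omega]$. After round $t$, it computes

$$
\nu_t^\omega=\|x_{t+1}^\omega-x_t^\omega\|,\qquad\zeta_t^\omega=\ell_t(x_t^\omega)-\ell_t(x_t)+4h\nu_t^\omega,
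$$

and updates

$$
\sigma_{t+1}(\omega)=\sigma_t(\omega)e^{-\epsilon\zeta_t^\omega}/W_t,\qquad W_t=\mathbb E_{\sigma_t}[e^{-\epsilon\zeta_t^\omega}].
$$

Patterns with the same last restart have the same current point, and their future bits retain the prior distribution. It therefore suffices to store $O(t)$ points and weights.

After $n$ rounds, the meter is $q=12\Lambda/p$, where $\Lambda=\sum_{t\le n}\|x_{t+1}-x_t\|$. It grows by at most $12$ per round.

**Property (b).** Take the path as its own shadow. Then $C_\tau(x,x)\le6\tau\Lambda=\rho(\tau,p)\,q/2$.

**Property (a).** Fix a round and take all expectations under $\sigma_t$. Put $V=\mathbb E\|x_t^\omega-x_t\|^2$ and $\bar\nu=\mathbb E\nu_t^\omega$. Since $\ell_t$ is quadratic and $3$-Lipschitz,

$$
\mathbb E\zeta_t^\omega=V+4h\bar\nu,\qquad|\zeta_t^\omega|\le3\|x_t^\omega-x_t\|+4h\nu_t^\omega\le7h .
$$

In particular, $\mathbb E(\zeta_t^\omega)^2\le18V+32h^2\bar\nu$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get

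$$
-\epsilon^{-1}\ln W_t\ge\mathbb E\zeta_t^\omega-\epsilon\,\mathbb E(\zeta_t^\omega)^2\ge V/2+3h\bar\nu.\tag{14}
$$

Because $\mathbb E[x_t^\omega-x_t]=0$,

$$
W_t(x_{t+1}-x_t)=\mathbb E\big[e^{-\epsilon\zeta_t^\omega}(x_{t+1}^\omega-x_t^\omega)\big]+\mathbb E\big[(e^{-\epsilon\zeta_t^\omega}-1)(x_t^\omega-x_t)\big].
$$

We have $|\epsilon\zeta_t^\omega|\le7/64$ and $e^{14/64}\le2$. Together with $|e^{-y}-1|\le|y|e^{|y|}$, this gives

$$
h\|x_{t+1}-x_t\|\le2h\bar\nu+2h\epsilon(3V+4h\bar\nu)\le V/2+3h\bar\nu.\tag{15}
$$

For every $\omega$, we have $\prod_{t\le n}W_t\ge\sigma_1(\omega)\exp(-\epsilon\sum_{t\le n}\zeta_t^\omega)$. Combining this with (14) and (15),

$$
\sum_{t\le n}\ell_t(x_t)+h\Lambda\le\sum_{t\le n}\big(\ell_t(x_t^\omega)+4h\nu_t^\omega\big)+64h\ln\frac1{\sigma_1(\omega)}.\tag{16}
$$

Choose $\omega$ to restart exactly when the comparator changes. Then

$$
\ln(1/\sigma_1(\omega))\le(p-1)\ln(T+1)+1\le pL .
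$$

Projected gradient descent with steps $1/(\lambda k)$ has regret at most $\frac{b^2}{2\lambda}(1+\ln T)$ on $\lambda$-strongly convex losses with gradients bounded by $b$ (Hazan et al., 2007, Theorem 1). On each piece, the chosen path thus has regret at most $9L/4$. Its movement on that piece, including a restart, is at most $\frac32(1+\ln T)+1\le5L/2$. Substituting into (16),

$$
\sum_{t\le n}\big(\ell_t(x_t)-\ell_t(u_t)\big)\le77hpL-h\Lambda=r(924L-q).\qquad\square
$$
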